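# When Is a Data-adaptive Non-parametric Kernel Consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the large-sample limit of the data-adaptive non-parametric kernel (DANK) classifier of Liu et al. (2020). DANK learns an entry-wise multiplier of the Gram matrix together with an SVM, and gives each test point the column of its reciprocal nearest neighbor. We show that it converges to the Bayes rule outside a region and to the nearest neighbor rule inside it. The region is determined by an operator equation with a unique solution, which yields the limiting test and training errors. Under the default regularization, DANK is universally consistent if and only if $C(1-2\tau)\le2$, where $C$ is the SVM cost and $\tau$ the nuclear norm weight. This threshold is the same for every normalized universal kernel and every dimension. The proof includes a distribution-free Stone lemma for the reciprocal nearest neighbor, valid for every size of the test set. Finally, replacing the copied column by one fixed column restores consistency for all $C$.

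**Keywords:** non-parametric kernel learning, support vector machines, universal consistency, reciprocal nearest neighbor

## 1. Introduction

A suitably regularized support vector machine (SVM) with a fixed universal kernel converges to the Bayes risk for every distribution (Steinwart and Christmann, 2008). Non-parametric kernel learning falls outside this theory. It optimizes the Gram matrix using the labels, and then needs a separate rule to evaluate the kernel at new points.

The DANK model (Liu et al., 2020) replaces the Gram matrix $K$ by $F\odot K$, where $F$ is learned under penalties that keep it near the all-one matrix and of low rank. A test point receives the column of $F$ belonging to a nearby training point. That column was fitted to the label of the training point, which may be noisy. We ask: *how much of the label travels with the column, and when does it change the prediction?*

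### 1.1 Review of Related Work

Generalization bounds for learned kernels mostly concern a prescribed family of kernel functions (Lanckriet et al., 2004; Srebro and Ben-David, 2006; Cortes et al., 2010). Liu et al. (2020) note that such results do not cover their sample-dependent kernel, and they prove no risk bound. Later work changes the method. Liu et al. (2021) extend a kernel matrix by regression in a hyper-RKHS and prove rates for that regression, while He et al. (2023) learn local bandwidths. We know of no analysis of the risk of DANK itself.

Luss and d'Aspremont (2007) eliminate a Frobenius-penalized kernel matrix in closed form. The correspondence between adding a diagonal to $K$ and squaring the slack variables is classical (see Lanckriet et al., 2004). Our representation is an operator-valued relative of these facts. It leads to the Huberized hinge loss (Chapelle, 2007), here with a learned width.

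The limiting risk of the nearest neighbor rule is due to Cover and Hart (1967) and, for all distributions, to Stone (1977). Guyader and Hengartner (2013) prove consistency for averages over mutual $k$-nearest neighbors. DANK instead minimizes a *product* of two ranks, one computed among the test points. The selected point need not be among a prescribed number of nearest neighbors, so Stone's cone argument does not suffice. A limiting risk strictly between the Bayes risk and chance is called tempered overfitting by Mallinar et al. (2022).

### 1.2 Contributions

- **Representation.** The DANK score is exactly a smooth function plus a weighted vote by the neighbor's label (Proposition 1).
- **Out-of-sample extension.** Any fraction $\epsilon$ of the training set is selected by the reciprocal rule with probability $O_d(\sqrt{\epsilon\log(e/\epsilon)})$ (Theorem 3). No density or doubling condition is needed.
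- **Limiting risk.** We identify where the vote wins and compute the limiting test and training errors (Theorem 6).
- **Consistency.** We prove the threshold $C(1-2\tau)=2$ and give an extension that is always consistent (Theorem 7 and Corollary 8).

### 1.3 Notation

**Data.** The sample $(x_i,y_i)_{i=1}^n$ is i.i.d. from $\rho$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X\subset\mathbb R^d$ is compact. The input marginal is $\mu$ and its empirical version is $\mu_n$. Put $p(x)=\mathbb P(y=1\mid x)$ and $q=\min\{p,1-p\}$, and let $y^*(x)$ be a Bayes label. The Bayes and nearest neighbor risks are
$$R^*=\int q\,d\mu,\qquad R_{\rm NN}=\int 2q(1-q)\,d\mu .$$
We call $\mu$ *tie-free* if $\|x_1-x_2\|\neq\|x_1-x_3\|$ almost surely. Every $\mu$ with a density is tie-free.

**Kernel.** The kernel $k$ is continuous, $k(x,x)=1$, and its RKHS $\mathcal H$ is dense in $C(\mathcal X)$. Gaussian kernels of any width qualify. We write $\phi(x)=k(x,\cdot)$.

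**Operators.** For a self-adjoint $A$, we write $A_+$ for its positive part, $\|A\|_2$ for its operator norm, $\|A\|_{\rm F}$ for its Hilbert–Schmidt norm, and $A-t$ for $A-tI$.

**Limits.** The parameters $k$, $C>0$ and $\tau\ge0$ are fixed as $n\to\infty$, and $t=\tau/2$. "W.h.p." means with probability tending to one. Balls $B(x,r)$ are closed, and constants $c_d$ depend only on $d$.

### 1.4 Paper Organization

Section 2 derives the representation and Section 3 treats the reciprocal neighbor. Section 4 computes the limit, and Section 5 gives the threshold with an example. Section 6 concludes. The proofs are in the appendices.

## 2. The DANK Classifier

### 2.1 Model Formulation

Let $Y=\operatorname{diag}(y)$ and $\mathcal A=\{\alpha\in[0,C]^n:y^\top\alpha=0\}$. DANK solves
$$\max_{\alpha\in\mathcal A}\min_{F\succeq0}\ \mathbf 1^\top\alpha-\tfrac12\alpha^\top Y(F\odot K)Y\alpha+\eta\|F-\mathbf 1\mathbf 1^\top\|_{\rm F}^2+\tau\eta\|F\|_* .\tag{1}$$
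Liu et al. (2020) show that the inner minimizer is
$$F=(G-t)_+,\qquad G_{ij}=1+\frac{\alpha_iy_i\,\alpha_jy_j\,K_{ij}}{4\eta},$$
and that the outer objective is concave with gradient $\mathbf 1-Y(F\odot K)Y\alpha$.

Fix any maximizer $\alpha$. The score that uses column $j$ is
$$f_j(x)=\sum_i\alpha_iy_iF_{ij}k(x_i,x)+b .$$
Here $b$ is any offset satisfying the KKT conditions
$$y_jf_j(x_j)\ge1\ \text{ if }\alpha_j<C,\qquad y_jf_j(x_j)\le1\ \text{ if }\alpha_j>0.\tag{2}$$
These choices are measurable functions of the training sample.

Let $(X',Y')$ be one of $m=m_n\ge1$ independent test pairs. Let $s_i$ be the rank of $x_i$ among the training inputs by distance from $X'$. Let $r_i$ be the rank of $X'$ among the test inputs by distance from $x_i$. The *reciprocal nearest neighbor* is
$$J\in\operatorname*{argmin}_i\ r_is_i,$$
with ties broken using the inputs only. The prediction is $\hat y=\operatorname{sign}f_J(X')$, and $R_n=\mathbb P(\hat y\ne Y')$. The training error $R_n^{\rm train}$ is the expected fraction of indices with $\operatorname{sign}f_j(x_j)\ne y_j$.

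Liu et al. recommend $\eta$ of order $n$. Their experiments use $\eta=\|\alpha^0\|_2^2$, where $\alpha^0$ solves the ordinary SVM dual. We treat both choices. Put $\nu=\eta/n$.

- We call $\eta$ **proportional** if $\nu$ lies w.h.p. in a fixed compact subset of $(0,\infty)$.
- We call $\eta=\|\alpha^0\|_2^2$ the **default**.

If all training labels agree, the classifier predicts that label. This is exact when one class has probability one, so we assume that both classes have positive probability.

### 2.2 What the Adaptive Matrix Learns

Put $\psi_i=\big(1,\ \alpha_iy_i\phi(x_i)/(2\sqrt\eta)\big)\in\mathbb R\oplus\mathcal H$, and write in blocks
$$M=\sum_i\psi_i\otimes\psi_i=\begin{pmatrix}n&v^*\\ v&S\end{pmatrix},\qquad Q=(M-t)_+=\begin{pmatrix}c&u^*\\ u&W\end{pmatrix},\qquad g=2\sqrt\eta\,u .$$
For a positive operator $W$, define
$$\theta_W(x,x')=C\langle\phi(x),W\phi(x')\rangle,\qquad\theta_W(x)=\theta_W(x,x),\qquad\Omega(W)=\|W\|_{\rm F}^2+\tau\operatorname{tr}W .$$
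The Huberized hinge loss of width $\theta\ge0$ is
$$\ell(z,\theta)=\max_{0\le a\le1}\ a(1-z)-\tfrac12a^2\theta.\tag{3}$$
It is nonincreasing and 1-Lipschitz in each argument. Finally, let
$$\mathcal P(g,b,W)=\tfrac12\|g\|^2+C\sum_i\ell\big(y_i(g(x_i)+b),\theta_W(x_i)\big)+\eta\,\Omega(W).$$

**Proposition 1.** *Let $\eta>0$, $n>t$ and $a_j=\alpha_j/C$.*

*(i) For all $j$ and $x$,*
$$f_j(x)=g(x)+b+y_j\,a_j\,\theta_W(x,x_j).$$

*(ii) The number $a_j$ attains the maximum in (3) at $z=y_j(g(x_j)+b)$ and $\theta=\theta_W(x_j)$.*

*(iii) For all $g'\in\mathcal H$, $b'\in\mathbb R$ and trace-class $W'\succeq0$,*
$$\mathcal P(g,b,W)\le\mathcal P(g',b',W')+\frac{\|g'\|^2(\|W'\|_2+t)}{2(n-t)}+\frac{\|g'\|^4}{16\eta(n-t)^2}.$$

*Proof.* See Appendix A.1.

**Remark.** For $\tau=0$ and proportional $\eta$, every entry of $F$ is $1+O(1/n)$. The vote in (i) can still be of order one, because it sums $n$ such perturbations that all carry the factor $y_j$.

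### 2.3 Effect of the Default Regularization

The default choice limits the size of the vote.

**Lemma 2.** *Let $\eta$ be the default, let both labels occur, and let $n\ge3t$. Put $w_0=(1-2\tau)_+/4$. Then*
$$\|W\|_{\rm F}^2\le w_0^2+\frac{\tau\|g\|^2}{\eta n},\qquad\|W\|_{\rm F}\le\frac14+3t,\qquad\max_j\alpha_j^2\le(1+8\tau)\eta,\qquad\eta\ge\frac{\min\{C,1/2\}^2}{n}.$$

*Proof.* See Appendix A.2.

## 3. The Reciprocal Nearest Neighbor

We will control the coefficients $a_j$ outside a small set of indices that depends on the labels. We therefore need to know that the reciprocal rule does not concentrate on any small set.

**Theorem 3.** *Let $\mu$ be tie-free.*

*(i) Let $\mathcal B\subset\{1,\dots,n\}$ be determined by the training sample, with $\mathbb E|\mathcal B|\le\epsilon n$ and $0<\epsilon\le1$. For all $n$ and $m$,*
$$\mathbb P(J\in\mathcal B)\le c_d\sqrt{\epsilon\log(e/\epsilon)} .$$

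*(ii) For every sequence $m_n$, both $\|x_J-X'\|$ and $p(x_J)-p(X')$ tend to zero in probability. In particular, $\mathbb P(y_J\ne Y')\to R_{\rm NN}$.*

*Proof.* See Appendix B.

## 4. DANK in the Large Sample Limit

### 4.1 The Population Equation

For $0\le q\le1/2$ and $\theta\ge0$, define
$$a(q,\theta)=\min\Big\{1,\frac{2(1-q)}\theta\Big\},\qquad z(q,\theta)=\max\Big\{1-\frac{q\theta}{1-q},\ 1-2q\Big\},$$
with $a(q,0)=1$.

**Lemma 4.** *For every $\nu>0$, the equation*
$$W=\Big(\frac{C^2}{4\nu}\int\frac{q}{1-q}\,a(q,\theta_W)^2\ \phi\otimes\phi\ d\mu-\frac\tau2\Big)_+\tag{4}$$
*has a unique positive trace-class solution $W_\nu$.*

*Proof.* See Appendix C.1.

We write $\theta_\nu=\theta_{W_\nu}$. Let $\hat z(x)$ be $y^*(x)(g(x)+b)$ clipped to $[-1,1]$.

**Proposition 5.** *Let $\rho$ be arbitrary, and let $\eta$ be proportional or the default. The following hold in probability.*

*(i) $\|g\|^2/n\to0$.*

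*(ii) For each $\epsilon>0$, the set $\{q<1/2,\ |\hat z-z(q,\theta_W)|>\epsilon\}$ has measure tending to zero under both $\mu$ and $\mu_n$.*

*(iii) If $\eta$ is proportional, then $\|W-W_\nu\|_{\rm F}\to0$.*

*(iv) If $R^*>0$, the default is proportional and satisfies $\nu\le2C^2R^*+o_P(1)$.*

*Proof.* See Appendix C.2.

### 4.2 The Limiting Risk

A neighbor carrying the minority label overturns the smooth part when $\theta>z(q,\theta)$, that is, when $\theta>1-q$. The next theorem makes this precise.

**Theorem 6.** *Let $\mu$ be tie-free, $\eta$ proportional and $m_n$ arbitrary. Fix $\epsilon>0$, and evaluate $q$, $y^*$ and $\theta_\nu$ at $X'$. W.h.p., the following implications hold whenever $q<1/2$:*
$$\begin{aligned}y_J=y^*\ \text{ or }\ \theta_\nu\le1-q-\epsilon\quad&\Longrightarrow\quad\hat y=y^*,\\ \theta_\nu\ge1-q+\epsilon\quad&\Longrightarrow\quad\hat y=y_J .\end{aligned}\tag{5}$$
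*In particular, $\limsup R_n\le R_{\rm NN}$.*

*Suppose further that $\nu$ is a constant and $\mu\{0<q<1/2,\ \theta_\nu=1-q\}=0$. With $\mathcal M=\{\theta_\nu>1-q\}$,*
$$R_n\longrightarrow R^*+\int_{\mathcal M}q(1-2q)\,d\mu .\tag{6}$$
*If also $\mu\{q=1/2\}=0$, then*
$$R_n^{\rm train}\longrightarrow R^*-\int_{\mathcal M}q\,d\mu .\tag{7}$$

*Proof.* See Appendix C.3.

**Remark.** The set $\mathcal M$ is where DANK memorizes its labels. By (6) and (7), each unit of training error removed at noise level $q$ adds $1-2q$ units of test error.

## 5. The Consistency Threshold

### 5.1 Main Result

**Theorem 7.** *Let $\eta$ be the default and $m_n$ arbitrary.*

*(i) If $C(1-2\tau)\le2$, then $R_n\to R^*$ for every $\rho$. This remains true if $J$ is any function of the training sample and the test inputs.*

*(ii) Let $q_0\in(0,1/2)$ satisfy*
$$C\big(1-4\tau(1-q_0)\big)>8(1-q_0)^2.\tag{8}$$
*For every tie-free $\mu$, there is a distribution with marginal $\mu$ and $R^*>0$ such that $R_n\to2(1-q_0)R^*$.*

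*If $C(1-2\tau)>2$, then (8) holds for $q_0$ near $1/2$. Hence, whenever $\mathcal X$ carries a tie-free measure, DANK is universally consistent if and only if*
$$C(1-2\tau)\le2 .$$

*Proof.* See Appendix D.

**Remark.** Liu et al. use $\tau=0.01$ and the grid $C\in\{2^{-5},\dots,2^5\}$. The threshold is then about $2.04$, so the values $C\le2$ are universally consistent and $C=4,8,16,32$ are not. For $C=16$ and $C=32$, every $q_0$ satisfies (8). The bound $\limsup R_n\le2R^*$ implied by Theorem 6 is then sharp.

The inconsistency can be removed without retraining.

**Corollary 8.** *Give every test point the column $FG^\dagger\mathbf 1$, where $G^\dagger$ is the pseudo-inverse. The resulting score is $g+b$. For proportional or default $\eta$, its sign is universally consistent for all $C>0$ and $\tau\ge0$.*

*Proof.* The score is computed in Appendix A.1. Consistency follows from Proposition 5(ii), since $z(q,\theta)\ge1-2q>0$ when $q<1/2$. ∎

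### 5.2 An Example

Let $\mu$ be uniform on the unit sphere in $\mathbb R^d$, $d\ge2$, and let $k(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. Take any measurable target and flip its labels with constant probability $q\in(0,1/2)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral operator of $k$, with multiplicity.

By the addition theorem for spherical harmonics, (4) is solved with a constant $\theta_\nu$, namely the root of
$$\theta=C\sum_i\lambda_i\Big(\frac{C^2q\,a(q,\theta)^2}{4\nu(1-q)}\lambda_i-\frac\tau2\Big)_+ .$$
The right side is continuous and nonincreasing in $\theta$. Let $\theta^0$ be its value with $a=1$. For constant $\nu$, Theorem 6 gives $R_n\to q$ if $\theta^0<1-q$, and $R_n\to2q(1-q)$ if $\theta^0>1-q$.

Now take the default $\eta$ with $C=32$, $\tau=0.01$ and $\sigma\ge2$. Jensen's inequality gives $\lambda_1\ge e^{-1/\sigma^2}>0.77$. By Proposition 5(iv),
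$$\theta^0\ge32\lambda_1(\lambda_1/8-0.005)-o_P(1),$$
which exceeds $2$ w.h.p. This forces $\theta_\nu>2(1-q)$. Hence $R_n\to2q(1-q)$ for every target, noise level and dimension.

## 6. Conclusion

In the limit, DANK follows the Bayes rule where its learned Huber width is below $1-q$, and copies the neighbor's label where the width is above $1-q$. The default regularization excludes the second case for all distributions exactly when $C(1-2\tau)\le2$.

The risk results are asymptotic, for fixed $k$, $C$ and $\tau$, and do not contradict the finite-sample gains reported by Liu et al. They do not cover cross-validated parameters, the block decomposition for large data sets, or regression.

## Appendix A. Proofs for the Representation

### A.1 Proof of Proposition 1

(i) Let $\Psi:\mathbb R^n\to\mathbb R\oplus\mathcal H$ send $e_i$ to $\psi_i$. Then $G=\Psi^*\Psi$ and $M=\Psi\Psi^*$, so the singular value decomposition gives $\Psi F=Q\Psi$. Apply this identity to $e_j$, take the $\mathcal H$-component, and multiply by $2\sqrt\eta$:
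$$\sum_i\alpha_iy_iF_{ij}\phi(x_i)=g+\alpha_jy_jW\phi(x_j).$$
This is (i). Similarly $\Psi FG^\dagger\Psi^*=Q$. Since $\Psi^*(1,0)=\mathbf 1$, the column $FG^\dagger\mathbf 1$ gives the score $g+b$.

(ii) By (i), the derivative at $a_j$ of the concave function in (3) is $1-y_jf_j(x_j)$. So (2) is its optimality condition.

(iii) For a trace-class $Q'\succeq0$ with blocks $(c',u',W')$, put $g'=2\sqrt\eta\,u'$ and
$$\mathcal L(Q')=\mathbf 1^\top\alpha+\eta\big[\|Q'\|_{\rm F}^2-2\operatorname{tr}\big(Q'(M-t)\big)+(n-t)^2\big].$$
Let $N=(t-M)_+$, so that $Q=M-t+N$ and $NQ=0$. Then
$$\mathcal L(Q')-\mathcal L(Q)=\eta\|Q'-Q\|_{\rm F}^2+2\eta\operatorname{tr}(Q'N)\ge0 .$$
Expanding the blocks and using $y^\top\alpha=0$, we get for every $b'$
$$\mathcal L(Q')=\tfrac12\|g'\|^2+\eta(c'-n+t)^2+\eta\Omega(W')+C\sum_i\Big[a_i\big(1-y_i(g'(x_i)+b')\big)-\tfrac12a_i^2\theta_{W'}(x_i)\Big].$$
By (ii), $\mathcal L(Q)\ge\mathcal P(g,b,W)$.

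Given arbitrary $(g',b',W')$, set $u'=g'/(2\sqrt\eta)$ and $c'=n-t$, and use the lower block $W''=W'+u'\otimes u'/c'$. This defines a positive operator $Q'$. Since $\ell$ is nonincreasing in $\theta$,
$$\mathcal L(Q')\le\mathcal P(g',b',W')+\eta\big(\Omega(W'')-\Omega(W')\big).$$
With $\delta'=\|g'\|^2/(4\eta c')$, the last difference is at most $2(\|W'\|_2+t)\delta'+\delta'^2$. This proves (iii). ∎

### A.2 Proof of Lemma 2

Regard $M$ and $Q$ as functions of $\alpha\in\mathcal A$. The outer objective of (1) is $\mathbf 1^\top\alpha+\eta n^2-\eta\|Q\|_{\rm F}^2$, and the SVM dual objective is $\mathbf 1^\top\alpha-2\eta\|v\|^2$. Up to a constant, the first is the second minus $\eta\Pi(\alpha)$, where
$$\Pi(\alpha)=\|Q\|_{\rm F}^2-(n-t)^2-2\|v\|^2 .$$
Since $\alpha$ maximizes the first objective and $\alpha^0$ the second, $\Pi(\alpha)\le\Pi(\alpha^0)$.

*Upper bound at $\alpha^0$.* Replace the lower block of $M-t$ by $(S-t)_+$, and call the result $\tilde Q$. Then $M-t\preceq\tilde Q$, so
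$$\|Q\|_{\rm F}^2=\operatorname{tr}\big(Q(M-t)\big)\le\|Q\|_{\rm F}\|\tilde Q\|_{\rm F}.$$
Hence $\Pi(\alpha^0)\le\|(S-t)_+\|_{\rm F}^2$. At $\alpha^0$ we have $\operatorname{tr}S=1/4$, so $\|(S-t)_+\|_{\rm F}\le(1/4-t)_+=w_0$.

*Lower bound at $\alpha$.* Let $N$ have blocks $(\gamma,r,N_2)$, so that $c=n-t+\gamma$ and $u=v+r$. From $NQ=0$ and $0\preceq N\preceq tI$,
$$\gamma c=-\langle r,u\rangle,\qquad cr=-N_2u,\qquad\gamma^2+\|r\|^2\le t\gamma .$$
Put $\delta=\|u\|^2/c$. The first two relations give $\gamma c\le t\delta$. Since $c\ge2t$,
$$\Pi(\alpha)=\|W\|_{\rm F}^2-2\gamma c-\gamma^2-2\|r\|^2\ge\|W\|_{\rm F}^2-3\gamma c .$$
Therefore $\|W\|_{\rm F}^2\le w_0^2+3t\delta$.

The first claim follows from $\delta=\|g\|^2/(4\eta c)$ and $c\ge2n/3$. Since $Q\succeq0$, we also have $\delta\le\|W\|_2$, which gives the second. The third follows from
$$\alpha_j^2/(4\eta)\le\|S\|_2\le\|W\|_2+t\le\tfrac14+4t .$$
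For the fourth, put weight $s=\min\{C,1/2\}$ on two points with opposite labels. The SVM dual objective there is at least $2s-2s^2\ge s$. Hence $\mathbf 1^\top\alpha^0\ge s$, and $\eta\ge s^2/n$ by Cauchy–Schwarz. ∎

## Appendix B. Proof of Theorem 3

In this appendix, $N$ denotes the counting measure of the test inputs other than $X'$. Let $D_s(x)$ be the distance from $x$ to its $s$-th nearest training input, and write $D_s=D_s(X')$ and $D=\|X'-x_J\|$. We have $r_i=1+N(B(x_i,\|x_i-X'\|))$. Comparing $J$ with the nearest neighbor gives
$$s_Jr_J\le1+N\big(B(X',2D_1)\big).\tag{9}$$
Given the training sample, each $r_i$ is uniform on $\{1,\dots,m\}$.

### B.1 Proof of Part (i)

Put $\lambda=\log(e/\epsilon)$, $A=\sqrt{\lambda/\epsilon}$, $T=Am/n$, and
$$\mathcal G=\{x:\mu(B(x,D_1(x)))\le\lambda/n\}.$$
We discard three events.

1. The event $X'\notin\mathcal G$ has probability at most $e^{-\lambda}$.
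2. The event that $r_i\le2T$ for some $i\in\mathcal B$ has probability at most $2A\epsilon$.
3. The event that $N(B(X',D_s))>sT$ for some $s$ has probability at most $1/A$.

For the third bound, the training distances from $X'$ cut the half-line into $n+1$ gaps. The numbers of test distances in these gaps are exchangeable, with mean $(m-1)/(n+1)$. Their running averages form a reverse martingale, and Doob's inequality applies.

We also use the following estimate, valid for all $z\in\mathbb R^d$ and $h>0$:
$$\mu\{x\in\mathcal G:\ \|x-z\|\le320h,\ D_1(x)\ge h\}\le c_d\lambda/n.\tag{10}$$
To prove it, cover $B(z,320h)$ by $c_d$ sets of diameter at most $h$. A covering set that contains such an $x$ lies in $B(x,D_1(x))$.

Suppose that $J\in\mathcal B$ and none of the three events occurs. In each case below, we place $X'$ in a set of small measure that is determined by the other data.

**Case 1: $s_J=1$.** This is Stone's argument. Cover $\mathbb R^d$ by $c_d$ cones with apex $x_i$ and angular diameter at most $\pi/3$. If $x\in\mathcal G$ has nearest neighbor $x_i$, every point of its cone that is no farther from $x_i$ lies in $B(x,D_1(x))$. Such points $x$ therefore have measure at most $\lambda/n$ in each cone. Summing over $i\in\mathcal B$, this case has probability at most $c_d\lambda\epsilon$.

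**Case 2: $s_J\ge2$ and $D\ge2D_1$.** By (9), $s_Jr_J\le1+s_JT$. Hence $r_J\le T+1/2\le T+r_J/2$, which contradicts $r_J>2T$.

In the remaining cases, $s_J\ge2$ and $D<2D_1$. Since $B(X',2D_1)\subset B(x_J,3D)$, (9) gives
$$N\big(B(x_J,3D)\setminus B(x_J,D)\big)\ge r_J>2T.\tag{11}$$

**Case 3: in addition, $N(B(x_J,D/2))<T$.** Let $h_i=\inf\{h:N(B(x_i,h))\ge T\}$. By (11), $D/2<h_J\le3D$. So $X'$ lies in the set (10) with $z=x_J$ and $h=h_J/6$. Summing over $\mathcal B$, this case has probability at most $c_d\lambda\epsilon$.

**Case 4: in addition, $N(B(x_J,D/2))\ge T$.** We use a charging argument of the kind that bounds well-separated pair decompositions (Callahan and Kosaraju, 1995).

Consider the dyadic cubes whose side lies in $\big(D/(16\sqrt d),\,D/(8\sqrt d)\big]$. At most $\kappa$ of them meet $B(x_J,3D)$, where $\kappa$ depends only on $d$. Call a dyadic cube of any size *heavy* if its $N$-measure is at least $T/\kappa$.

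Dyadic cubes are nested or disjoint. We can therefore order the other test inputs so that those in any one cube are consecutive. Let $Z$ consist of every $\lceil T/\kappa\rceil$-th point. Then $Z$ does not depend on $X'$, it meets every heavy cube, and $|Z|\le\kappa n/A$.

Among the cubes of the chosen side, a heavy one meets $B(x_J,D/2)$ and a heavy one meets the annulus in (11). Their diameters are at most $D/8$. So there are $z,z'\in Z$ with
$$\|z-x_J\|\le5D/8,\qquad7D/8\le\|z'-x_J\|\le25D/8 .$$

List $Z$ in farthest-first order $z_1,z_2,\dots$ (Gonzalez, 1985). The distances $\delta_l=\operatorname{dist}(z_l,\{z_1,\dots,z_{l-1}\})$, with $\delta_1=\infty$, are nonincreasing. The initial segment with $\delta_l\ge D/8$ contains a point at distance less than $D/8$ from $z$, and one at distance less than $D/8$ from $z'$. These two points are distinct, since $\|z-z'\|\ge D/4$. The later one, $z_l$, satisfies
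$$D/8\le\delta_l\le4D,\qquad\|X'-z_l\|\le5D\le40\delta_l,\qquad D_1>D/2\ge\delta_l/8 .$$
So $X'$ lies in the set (10) with center $z_l$ and $h=\delta_l/8$. Summing over $l\ge2$, this case has probability at most $c_d\lambda/A$.

Altogether, since $\lambda\epsilon\le1$,
$$\mathbb P(J\in\mathcal B)\le e^{-\lambda}+2A\epsilon+1/A+c_d(\lambda\epsilon+\lambda/A)\le c_d\sqrt{\lambda\epsilon}.\qquad∎$$

### B.2 Proof of Part (ii)

Fix $\delta>0$ and let $n_\delta$ count the training inputs in $B(X',\delta)$. Almost surely, $n_\delta/n\to\mu(B(X',\delta))>0$. If $D>\delta$, then $s_J>n_\delta$, and (9) gives
$$n_\delta r_J\le N(B(X',2D_1)).$$
The right side is $o_P(m)$, because $D_1\to0$ and $\mu$ has no atoms. Thus $nr_J/m=o_P(1)$ on the event $D>\delta$. But a union bound gives $\mathbb P(\min_i nr_i/m\le\xi)\le\xi$ for every $\xi>0$. Hence $\mathbb P(D>\delta)\to0$.

By Lusin's theorem, $p$ agrees with a continuous function outside a set of measure at most $\epsilon$. Apply part (i) to the training inputs in this set, and let $\epsilon\to0$. This gives $p(x_J)-p(X')\to0$ in probability. Since $J$ depends only on the inputs, the limit of $\mathbb P(y_J\ne Y')$ follows. ∎

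## Appendix C. Proofs for the Large Sample Limit

### C.1 Proof of Lemma 4

For $z\in[-1,1]$, let
$$\Lambda(q,z,\theta)=(1-q)\ell(z,\theta)+q\ell(-z,\theta).$$
This function is convex in $z$. It equals $1-(1-2q)z$ for $\theta=0$. For $\theta>0$,
$$\partial_z\Lambda=-(1-q)\min\Big\{1,\frac{1-z}\theta\Big\}+q\min\Big\{1,\frac{1+z}\theta\Big\}.$$
At $z=z(q,\theta)$ the two minima are $qa/(1-q)$ and $a$, where $a=a(q,\theta)$, so the derivative vanishes. If $q<1/2$, the derivative is negative for $z\le1-\theta$ and strictly increasing afterwards. Thus $z(q,\theta)$ is a minimizer, and it is unique when $q<1/2$. The minimum value is
$$\Lambda^*(q,\theta)=\max_{0\le a\le1}\Big[2qa-\frac{q\,a^2\theta}{2(1-q)}\Big],$$
with the maximum attained at $a(q,\theta)$. So $\Lambda^*$ is nonnegative, convex and continuously differentiable in $\theta$, with derivative $-q\,a(q,\theta)^2/(2(1-q))$.

On positive Hilbert–Schmidt operators, the functional
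$$\Phi_\nu(W)=\int\Lambda^*(q,\theta_W)\,d\mu+\frac\nu C\,\Omega(W)$$
is lower semicontinuous and strongly convex. It has a unique minimizer $W_\nu$, which is trace class. Since $\Phi_\nu(0)=2R^*\le1$,
$$\|W_\nu\|_{\rm F}^2\le C/\nu,\qquad\Phi_\nu(W)-\Phi_\nu(W_\nu)\ge\frac\nu C\|W-W_\nu\|_{\rm F}^2.\tag{12}$$

An operator $W$ minimizes $\Phi_\nu$ if and only if it minimizes the functional obtained by linearizing the integral at $W$. Write the right side of (4) as $(\Sigma-t)_+$. Up to a constant, the linearized functional is
$$W'\mapsto\frac\nu C\big[\|W'\|_{\rm F}^2-2\operatorname{tr}\big(W'(\Sigma-t)\big)\big].$$
Its minimizer is $(\Sigma-t)_+$. So (4) characterizes $W_\nu$. ∎

### C.2 Proof of Proposition 5

Proposition 1(iii) at $(0,0,0)$ gives $\|g\|^2\le2Cn$ and $\|W\|_{\rm F}^2\le C/\nu$. Together with Lemma 2, this shows that w.h.p. $\|W\|_2\le B_0$ and $\eta\ge c_0/n$, for positive constants $B_0,c_0$. In the proportional case we choose $B_0$ to bound $\|W_\nu\|_2$ as well. The set
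$$\Theta=\{\theta_{W'}:0\preceq W'\preceq B_0I\}$$
is bounded and equicontinuous, hence totally bounded in $C(\mathcal X)$.

**Step 1: a uniform law of large numbers.** We use the clipping technique (see Steinwart and Christmann, 2008), with a bar denoting clipping to $[-1,1]$. Let $\Xi(x,y,z,\theta)$ be bounded, measurable and uniformly Lipschitz in $(z,\theta)$. Let $\rho_n$ be the empirical distribution. We claim that
$$\sup_{\|g'\|^2\le2Cn,\ b'\in\mathbb R,\ \theta\in\Theta}\Big|\int\Xi\big(x,y,\overline{g'(x)+b'},\theta(x)\big)\,d(\rho_n-\rho)\Big|=o_P(1).\tag{13}$$

Because of clipping, we may assume $|b'|\le\sqrt{2Cn}+1$. Fix $\epsilon>0$. Since $\phi(\mathcal X)$ is compact, it lies within $\epsilon$ of a finite-dimensional subspace $V$. Split $g'=g_1+g_2$ with $g_1\in V$ and $g_2\perp V$. The pairs $(g_1+b',\theta)$ have a sup-norm $\epsilon$-net of size polynomial in $n$. The class of functions $g_2$ has Rademacher average at most $\epsilon\sqrt{2C}$.

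Fix a point of the net. By symmetrization and contraction, the supremum over $g_2$ has mean $O(\epsilon+n^{-1/2})$. By the bounded differences inequality, it exceeds its mean by $\epsilon$ with probability exponentially small in $n$. A union bound over the net proves (13).

**Step 2: comparison functions.** Take a finite $\epsilon$-net of $\Theta$. For each of its elements $\theta$, choose $g_\theta\in\mathcal H$ within $\epsilon$ of $y^*z(q,\theta)$ in $L^1(\mu)$. By the law of large numbers, w.h.p. every $\theta\in\Theta$ admits a function $g'$ in this fixed finite set with
$$\frac1n\sum_i\ell\big(y_ig'(x_i),\theta(x_i)\big)\le\int\Lambda^*(q,\theta)\,d\mu+4\epsilon .$$
For these functions, the remainder in Proposition 1(iii) is $O(1/n)$ whenever $\|W'\|_2\le B_0$.

**Step 3: conclusion.** Clipping does not increase $\ell$. Divide Proposition 1(iii) by $Cn$, and apply Step 1 on the left and Step 2 on the right. With $\Delta=\Lambda-\Lambda^*\ge0$, we obtain
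$$\frac{\|g\|^2}{2Cn}+\int\Delta(q,\hat z,\theta_W)\,d\mu+\Phi_\nu(W)\le\Phi_\nu(W')+o_P(1),\tag{14}$$
uniformly over trace-class $W'$ with $0\preceq W'\preceq B_0I$.

The choice $W'=W$ gives (i) and $\int\Delta\,d\mu=o_P(1)$. Applying (13) to $\Delta$ gives $\int\Delta\,d\mu_n=o_P(1)$. By compactness and uniqueness of the minimizer, $\Delta$ is bounded away from zero when $q\le1/2-\epsilon'$, $\theta\le CB_0$ and $|z-z(q,\theta)|\ge\epsilon$. Letting $\epsilon'\to0$ proves (ii). The choice $W'=W_\nu$, together with (12), proves (iii).

For (iv), the ordinary SVM solution $(g^0,b^0)$ minimizes $\mathcal P(\cdot,\cdot,0)$. By Step 2 with $\theta=0$, its optimal value $V_0$ satisfies $V_0/(Cn)\le2R^*+o_P(1)$. By Step 1, its average hinge loss is at least $2R^*-o_P(1)$. Hence $\|g^0\|^2/n\to0$, and duality gives
$$\mathbf 1^\top\alpha^0/n=\big(V_0+\tfrac12\|g^0\|^2\big)/n\longrightarrow2CR^* .$$
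The inequalities $(\mathbf 1^\top\alpha^0/n)^2\le\nu\le C\,\mathbf 1^\top\alpha^0/n$ now prove (iv). ∎

### C.3 Proof of Theorem 6

Write $q=q(X')$, $y^*=y^*(X')$, $\theta=\theta_\nu(X')$ and $z=z(q,\theta)$. All estimates are on the event $q<1/2$.

By Theorem 3(ii), $q(x_J)=q+o_P(1)$, and w.h.p. $y^*(x_J)=y^*$. By Proposition 5(iii) and uniform continuity of $\phi$, each of $\theta_W(X')$, $\theta_W(x_J)$ and $\theta_W(X',x_J)$ equals $\theta+o_P(1)$. Proposition 5(ii) controls $\hat z(X')$. It also controls $\hat z(x_J)$, by Theorem 3(i) applied to the training inputs in the exceptional set. Thus
$$\hat z(X')=z+o_P(1),\qquad\hat z(x_J)=z+o_P(1).\tag{15}$$

Proposition 1(ii) gives
$$a_j\theta_W(x_j)=\min\big\{\theta_W(x_j),\,(1-y_j(g(x_j)+b))_+\big\}.$$
Put $\zeta(x)=y^*\cdot(g(x)+b)$ and $\omega=y^*y_J$. By Proposition 1(i),
$$y^*f_J(X')=\zeta(X')+\omega\min\big\{\theta,(1-\omega\zeta(x_J))_+\big\}+o_P(1).\tag{16}$$
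Since $z\ge1-2q>0$, (15) implies $\zeta(X')\ge z-o_P(1)$. Also, $z(q,\cdot)$ is nonincreasing and $z(q,1-q)=1-q$. We consider three situations.

- If $\omega=1$, then (16) is at least $1-2q-o_P(1)$.
- If $\theta\le1-q-\epsilon$, then (16) is at least $z-\theta-o_P(1)\ge\epsilon-o_P(1)$.
- Suppose $\omega=-1$ and $\theta\ge1-q+\epsilon$. Given all inputs, $\omega=-1$ has probability $q+o_P(1)$, so we may assume $q>0$. Then $0<z\le1-q<1$, and w.h.p. clipping is inactive in (15). So (16) equals $\max\{z-\theta,-1\}+o_P(1)$, which is at most $-\min\{\epsilon,1\}+o_P(1)$.

This proves (5). The bound on $\limsup R_n$ and formula (6) follow from the conditional probability of $\omega=-1$ and the identity
$$R_n-R^*=\mathbb E\big[(1-2q)\mathbf 1\{\hat y\ne y^*\}\big].\tag{17}$$

For (7), let $J$ be uniform on $\{1,\dots,n\}$ and put $X'=x_J$. Then (15) follows directly from Proposition 5(ii), so the proof of (5) is unchanged. Up to an event of vanishing probability, a training error occurs exactly when $y_J\ne y^*$ and $x_J\notin\mathcal M$. This has probability $\int_{\mathcal X\setminus\mathcal M}q\,d\mu$. ∎

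## Appendix D. Proof of Theorem 7

(i) The hypothesis says that $Cw_0\le1/2$. By Lemma 2 and Proposition 5(i),
$$\max_j\alpha_j^2\|W\|_{\rm F}^2\le C^2w_0^2+\tau(1+8\tau)\frac{\|g\|^2}n\le\frac14+o_P(1).$$
So the vote in Proposition 1(i) has absolute value at most $1/2+o_P(1)$, uniformly in $j$ and $x$.

If $R^*>0$, then $\eta$ is proportional, and Lemma 2 gives $\sup_x\theta_W(x)\le1/2+o_P(1)$. If $R^*=0$, then $q=0$ and $z(q,\theta_W)=1$ almost everywhere. In both cases, Proposition 5(ii) gives, on the event $q=q(X')<1/2$,
$$y^*(X')f_J(X')\ge1-\frac q{2(1-q)}-\frac12-o_P(1)=\frac{1-2q}{2(1-q)}-o_P(1).$$
This holds for any choice of $J$, and (17) gives $R_n\to R^*$.

(ii) Fix a small $\epsilon>0$. Choose a neighborhood $U$ of a point of $\operatorname{supp}\mu$ such that $k\ge1-\epsilon$ on $U\times U$. Let $p=1-q_0$ on $U$ and $p=1$ elsewhere, so that $R^*=q_0\mu(U)>0$. By Proposition 5 and Lemma 2, w.h.p.
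$$\nu\le2(1+\epsilon)C^2q_0\mu(U),\qquad\|W_\nu\|_2\le1+2\tau .$$

Suppose first that $\theta_\nu\le2(1-q_0)$ throughout $U$. Then $a=1$ on $U$. Using $(\Sigma-t)_+\succeq\Sigma-t$ in (4), we get for all $x\in U$
$$\theta_\nu(x)\ge C\Big(\frac{(1-\epsilon)^2}{8(1+\epsilon)(1-q_0)}-\frac\tau2\Big).$$
Otherwise $\theta_\nu$ exceeds $2(1-q_0)$ somewhere in $U$. Since $\phi(U)$ has diameter at most $\sqrt{2\epsilon}$, we then have for all $x\in U$
$$\theta_\nu(x)\ge2(1-q_0)-2C(1+2\tau)\sqrt{2\epsilon}.$$

By (8), both lower bounds exceed $1-q_0$ when $\epsilon$ is small enough. By (5), the prediction is then w.h.p. $y_J$ on $U$ and $y^*$ outside $U$. Theorem 3(ii) and (17) give
$$R_n\longrightarrow R^*+q_0(1-2q_0)\mu(U)=2(1-q_0)R^* .\qquad∎$$

## References

- P. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM*, 1995.
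- O. Chapelle. Training a support vector machine in the primal. *Neural Computation*, 2007.
- C. Cortes, M. Mohri and A. Rostamizadeh. Generalization bounds for learning kernels. *ICML*, 2010.
- T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Information Theory*, 1967.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.
- A. Guyader and N. Hengartner. On the mutual nearest neighbors estimate in regression. *JMLR*, 14, 2013.
- F. He, M. He, L. Shi, X. Huang and J. Suykens. Enhancing kernel flexibility via learning asymmetric locally-adaptive kernels. arXiv:2310.05236, 2023.
- G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 5, 2004.
- F. Liu, X. Huang, C. Gong, J. Yang and L. Li. Learning data-adaptive non-parametric kernels. *JMLR*, 21, 2020. arXiv:1808.10724.
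- F. Liu, L. Shi, X. Huang, J. Yang and J. Suykens. Generalization properties of hyper-RKHS and its applications. *JMLR*, 22, 2021.
- R. Luss and A. d'Aspremont. Support vector machine classification with indefinite kernels. *NIPS*, 2007.
- N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.
- N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. *COLT*, 2006.
- I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
- C. Stone. Consistent nonparametric regression. *Annals of Statistics*, 1977.
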